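# A Short Proof of the Risk Bounds for Nearly-Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minami (2020) proved sharp oracle inequalities for constrained and penalized nearly-isotonic regression. We give one short proof of both, in expectation and with high probability. We check a deterministic inequality on indicator vectors of intervals, extend it to all vectors through level sets, and bound the chance that a random walk crosses a line. Tangent cones, coverings and submodular analysis are not needed, nor is any earlier risk bound. The proof gives explicit constants and an explicit tuning parameter. It also removes the growth condition and a logarithmic factor from Minami's rate for piecewise monotone signals.

**Keywords:** nearly-isotonic regression, piecewise monotone signals, sharp oracle inequality, maximal inequality

## 1 Introduction

Isotonic regression fits a nondecreasing vector to data by least squares. It is unsuitable when the signal occasionally drops, and Tibshirani, Hoefling and Tibshirani (2011) proposed to charge a price for each drop. Suppose that

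$$y=\theta^*+\xi,\qquad \xi\sim N(0,\sigma^2I_n),$$

where $\theta^*\in\mathbb R^n$ is unknown and $\sigma>0$. Let $\mathcal V_-(x)=\sum_{i=1}^{n-1}(x_i-x_{i+1})_+$. The penalized and constrained forms of *nearly-isotonic regression* are

$$\hat\theta_\lambda=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\tfrac12\|y-x\|^2+\lambda\mathcal V_-(x)\Big\},\qquad \tilde\theta_V=\operatorname*{argmin}_{x:\ \mathcal V_-(x)\le V}\|y-x\|^2 ,$$

with tuning parameters $\lambda,V\ge0$.

The main results of Minami (2020) are oracle inequalities with leading constant one for these two estimators (Theorems 4.1 and 4.7 there). They yield a convergence rate for piecewise monotone signals (Corollary 4.12 there). The aim of this paper is to prove all three statements by an elementary argument.

### 1.1 Summary of theoretical results

All our upper bounds come from the following estimate, whose full form is Proposition B.1.

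**Claim 1.1.** Let $\theta\in\mathbb R^n$ have $k$ constant pieces, and let $\Gamma(\theta)$ be the sum of reciprocal piece lengths defined in (1) below. For every $\lambda>0$,

$$\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le\|\theta-\theta^*\|^2+16\sigma^2k\log\frac{en}{k}+\frac{16n\sigma^4}{\lambda^2}+2\lambda^2\Gamma(\theta).$$

The same bound holds for $\tilde\theta_V$ with $V=\mathcal V_-(\theta)$.

As usual, the task is to compare the noise term $\langle\xi,h\rangle$ with the increase of the penalty in the direction $h$, uniformly in $h$. We bound their difference by a weighted $\ell_1$ norm of $h$. Unlike the Euclidean norm, such a norm adds up over the level sets of $h$, as do the noise term and the penalty. It is therefore enough to treat $h=\pm1_I$ for an interval $I$, and this case tells us which weights to use.

### 1.2 Organization

Section 2 compares the argument with earlier ones. Section 3 gives a lower bound that settles an indexing issue in the original statements; the upper bounds do not depend on it. Section 4 states the risk bounds, and Section 5 discusses their scope. The proofs are in Appendices A and B, and Appendix C states the two classical probability inequalities that we use.

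### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathcal V(x)=\sum_i|x_i-x_{i+1}|$. For an interval $I$ of indices, $x_I$ is the restriction of $x$ to $I$, $1_I$ is the indicator vector, and $\xi(I)=\sum_{i\in I}\xi_i$.

Let $\theta\in\mathbb R^n$, and let $\Pi=(A_1,\dots,A_k)$ be a partition of $\{1,\dots,n\}$ into consecutive intervals $A_j=\{a_j,\dots,b_j\}$, called pieces. Put $w_1=w_{k+1}=0$ and $w_j=1\{\theta_{a_j-1}>\theta_{a_j}\}$ for $2\le j\le k$. Define

$$\Gamma=\sum_{j=1}^k\frac{1\{w_j\ne w_{j+1}\}}{|A_j|},\qquad M=\sum_{j=1}^k\max\Big\{\frac1{|A_j|},\frac kn\Big\}1\{w_j\ne w_{j+1}\},\tag{1}$$

and $\mathcal V_\Pi(\theta)=\sum_j\mathcal V(\theta_{A_j})$. Note that $\Gamma\le M$. When $\Pi$ consists of the maximal constant pieces of $\theta$, we write $k(\theta)$, $\Gamma(\theta)$ and $M(\theta)$. In that case $\mathcal V_\Pi(\theta)=0$.

## 2 Related work

Two lines of work are close to ours.

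The first uses convex geometry. Oymak and Hassibi (2016) and Bellec (2018) reduced risk bounds to Gaussian quantities attached to a subdifferential or a tangent cone. Guntuboyina et al. (2020) estimated these quantities for total variation, and Minami (2020, Appendix D) adapted their method to $\mathcal V_-$.

For the constrained estimator, Minami covers the unit ball of the tangent cone by exponentially many sets. The Gaussian width of each is reduced to the known statistical dimension of the monotone cone, and the partition is then refined. For the penalized estimator, Minami also uses a comparison between a subdifferential and its conic hull. That comparison is applied through a weak decomposability property, proved from the faces of a submodular base polyhedron. This is the only proof of the full oracle inequalities that we know of.

We keep only the standard opening reduction and the use of Gaussian concentration. The slack term $\mathcal V_\Pi(\theta)$ in our reduction is familiar from lasso-type oracle inequalities (Dalalyan, Hebiri and Lederer, 2017; Hütter and Rigollet, 2016).

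The second line studies one coordinate at a time. For isotonic regression, it is classical to combine the min-max formula with martingale inequalities (C.-H. Zhang, 2002). For the fused lasso, T. Zhang (2019) and Zhang and Chatterjee (2023) bounded the coordinate errors through interval averages of the noise, corrected by multiples of $\lambda$. Chatterjee (2024) found an exact min-max formula of this kind. Chatterjee and Ghoshal (2026) extended it to graphs and to nearly-isotonic regression, and Ghoshal, Goswami and Chatterjee (2026) used the univariate formula to obtain a pointwise limit law.

Our weights are such corrected averages. The classification of intervals by the endpoints they contain, and the splitting of an interval at a given coordinate, both appear in Zhang and Chatterjee (2023, Lemma 7 and Proposition 10). The three-term shape of Claim 1.1 is already in T. Zhang (2019, Corollary 3.2). Those two papers treat the penalized fused lasso at a piecewise constant truth, and their bounds carry extra logarithmic or iterated logarithmic factors.

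What we add is to use the averages in an inequality valid for *every* direction $h$. This gives leading constant one for arbitrary $\theta^*$ and covers both estimators together. The passage from intervals to all $h$ is the discrete coarea formula (see Bach, 2013). Bounding the averages by line-crossing probabilities avoids the extra logarithms.

## 3 Lower bounds

Our $M(\theta)$ is the quantity used in Minami's proof (Appendix D.2, Step 4), and it agrees with the minimal length condition of that paper. The displayed definition in Section 4.1 there has an index shifted: it sums over $j\ge2$ and pairs $A_j$ with $1\{w_{j-1}\ne w_j\}$. The next example shows that this is a misprint.

**Proposition 3.1.** Let $n=q^2+1$ for an integer $q\ge1$, and let $\theta^*=(H,0,\dots,0)$. If $H$ is large enough in terms of $q$ and $\sigma$, then each of the estimators $\hat\theta=\hat\theta_\lambda$ ($\lambda\ge0$) and $\hat\theta=\tilde\theta_V$ ($V\ge0$) satisfies

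$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{\sigma^2}{8}\sqrt{n-1}.$$

For this signal the shifted formula gives $M=2/n$. Both oracle inequalities would then bound the left side by $O(\sigma^2\log n)$, which is impossible. We therefore use (1) throughout.

## 4 Risk bounds for nearly-isotonic regression

The remainder term in both oracle inequalities is

$$\Delta(\theta)=32\sigma^2\left\{\frac{k(\theta)}n+\frac{M(\theta)}{k(\theta)}\right\}\log\frac{en}{k(\theta)}.$$

The results of this section are proved in Appendix B.

### 4.1 Risk bounds for constrained estimators

**Theorem 4.1.** For all $\theta^*\in\mathbb R^n$ and $V\ge0$,

$$\frac1n\mathbb E\|\tilde\theta_V-\theta^*\|^2\le\inf_{\theta:\ \mathcal V_-(\theta)=V}\Big\{\frac1n\|\theta-\theta^*\|^2+\Delta(\theta)\Big\}.$$

For each $\eta\in(0,1)$, with probability at least $1-\eta$,

$$\frac1n\|\tilde\theta_V-\theta^*\|^2\le\inf_{\theta:\ \mathcal V_-(\theta)=V}\Big\{\frac1n\|\theta-\theta^*\|^2+2\Delta(\theta)\Big\}+\frac{4\sigma^2\log\eta^{-1}}n.$$

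This is Minami's Theorem 4.1 with $C=64$.

**Remark 4.2.** The proof also allows $\Delta(\theta)$ in Theorem 4.1 to be replaced by

$$16\sigma^2\frac{k(\theta)}n\log\frac{en}{k(\theta)}+12\sigma^2\sqrt{\frac{\Gamma(\theta)}n}.$$

For the signal of Proposition 3.1, this matches the lower bound up to a constant.

### 4.2 Risk bounds for penalized estimators

**Theorem 4.3.** Let $\theta^*,\theta\in\mathbb R^n$, and set

$$\lambda^*=\sigma\sqrt{\frac{n}{k(\theta)\log(en/k(\theta))}}.$$

For every $\lambda\ge\lambda^*$,

$$\frac1n\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le\frac1n\|\theta-\theta^*\|^2+\Delta(\theta)+\frac{3(\lambda-\lambda^*)^2M(\theta)}n.$$

For each such $\lambda$ and each $\eta\in(0,1)$, with probability at least $1-\eta$,

$$\frac1n\|\hat\theta_\lambda-\theta^*\|^2\le\frac1n\|\theta-\theta^*\|^2+2\Delta(\theta)+\frac{6(\lambda-\lambda^*)^2M(\theta)}n+\frac{4\sigma^2\log\eta^{-1}}n.$$

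This implies Minami's Theorem 4.7 with $C=32$. There the terms in $(\lambda-\lambda^*)^2$ are not divided by $n$, the last constant is $16$, and $\lambda^*$ is defined implicitly.

**Remark 4.4.** Our $\lambda^*$ also obeys the upper bound in Minami's Proposition 4.8. That bound is a constant times

$$\sigma\min\Big\{\frac{\|\theta\|}{\mathcal V_-(\theta)},\ \Gamma^{-1/2}\Big\}\sqrt{\Big(k+\frac{nM}k\Big)\log\frac{en}k},$$

and it is finite only for nonmonotone $\theta$. By the Cauchy–Schwarz inequality, $\mathcal V_-(\theta)=\sum_j(w_{j+1}-w_j)\theta_{a_j}\le\Gamma^{1/2}\|\theta\|$, so the minimum is $\Gamma^{-1/2}$. Since $M\ge\Gamma$, the display is at least $\sigma\sqrt{n/k}\ge\lambda^*$.

### 4.3 Application to piecewise monotone vectors

**Corollary 4.5.** Let $c,U>0$. Suppose that $\theta^*$ is nondecreasing on each piece of a partition $(A_1,\dots,A_m)$, that $|A_j|\ge cn/m$ for all $j$, and that $\sum_j\mathcal V(\theta^*_{A_j})\le U$. With $\lambda=\min\{(n\sigma^4/U)^{1/3},\ \sigma\sqrt{n/m}\}$,

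$$\frac1n\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le18\Big(\frac{\sigma^2U}n\Big)^{2/3}+\Big(32+\frac2c\Big)\frac{\sigma^2m}n\log\frac{en}m.$$

Minami's Corollary 4.12 has an extra factor $\log^{2/3}(en/m)$ in the first term. It also assumes a "moderate growth condition" on each piece, which was suggested there to be unavoidable. Corollary 4.5 shows that the condition can be dropped. The rate has the order of the minimax lower bound in Minami's Proposition 3.2, which is stated for the class with unrestricted piece lengths.

## 5 Discussion

The two oracle inequalities and the piecewise monotone rate all follow from one inequality about intervals. We have not revisited Minami's minimax lower bound or model selection estimator, which are separate results.

### 5.1 Non-Gaussian noises

The upper bounds in expectation use the noise distribution only through Lemma C.1. They therefore hold, with the same constants, for independent errors satisfying $\mathbb Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all real $u$. The high-probability bounds also use Gaussian concentration.

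### 5.2 Future directions

Our choices of $\lambda$ depend on $\sigma$ and on either $k(\theta)$ or $(m,U)$. We do not prove a corresponding bound for a data-driven choice. The level-set argument makes sense on any graph, with connected sets in place of intervals, but Lemma C.1 would then need a substitute.

## Appendix A. Proofs in Section 3

**Proof of Proposition 3.1.** We use a test vector with random block signs, as in lower bounds on Gaussian widths for total variation (Cai and Xu, 2013; Chatterjee and Goswami, 2019).

Split $\{2,\dots,n\}$ into $q$ intervals of length $q$. On each such interval $I$, let $h$ equal the sign of $\xi(I)$, and put $h_1=-2q$. Almost surely $\|h\|=\sqrt5\,q$, so $X=\langle\xi,h\rangle/\|h\|$ has mean $\sigma\sqrt{2q/(5\pi)}$.

If $\hat\theta_1\le\hat\theta_2$, then $\|\hat\theta-\theta^*\|\ge H/\sqrt2$. Otherwise, move $\hat\theta$ to $\hat\theta+\varepsilon h$ for small $\varepsilon>0$. The first term of $\mathcal V_-$ falls by at least $(2q-1)\varepsilon$, and the others rise by at most $2(q-1)\varepsilon$ in total. For either estimator, optimality then forces $\langle y-\hat\theta,h\rangle\le0$. Hence $\langle\xi,h\rangle\le\langle\hat\theta-\theta^*,h\rangle$, and so $\|\hat\theta-\theta^*\|\ge X$.

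Whatever the tuning parameter, we thus have $\|\hat\theta-\theta^*\|^2\ge\min\{X_+^2,H^2/2\}$. As $H\to\infty$, the mean of the right side increases to $\mathbb EX_+^2\ge2\sigma^2q/(5\pi)>\sigma^2q/8$. ∎

## Appendix B. Proofs in Section 4

### B.1 A common bound for both estimators

**Proposition B.1.** Fix $\theta^*,\theta\in\mathbb R^n$, any partition $\Pi$ into $k$ intervals, and $\lambda>0$. Let $\hat\theta$ be either $\hat\theta_\lambda$, or $\tilde\theta_V$ with $V=\mathcal V_-(\theta)$. Put

$$B(\lambda)=16\sigma^2k\log\frac{en}k+\frac{16n\sigma^4}{\lambda^2}+2\lambda^2\Gamma.$$

There is a random variable $Z$ with $\mathbb EZ^2\le B(\lambda)$ such that

$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+2\lambda\mathcal V_\Pi(\theta)+Z^2.\tag{2}$$

For each $\eta\in(0,1)$, we have $Z^2\le2B(\lambda)+4\sigma^2\log\eta^{-1}$ with probability at least $1-\eta$.

*Proof.* Define

$$g_j(h)=\mathcal V_-(h_{A_j})-w_jh_{a_j}+w_{j+1}h_{b_j},\qquad g=\sum_{j=1}^kg_j,\qquad Z=\sup_{\|h\|\le1}\{\langle\xi,h\rangle-\lambda g(h)\}.$$

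Taking $h=0$ shows that $Z\ge0$.

**Step 1: Reducing the loss to $Z$.** For real $u$ and $v$, the difference $(u+v)_+-u_+$ is at least $v_+-|u|$, and also at least $v\,1\{u>0\}$. Take $u=\theta_i-\theta_{i+1}$ and $v=h_i-h_{i+1}$. Use the first bound when $i$ and $i+1$ lie in the same piece, and the second otherwise. Summing over $i$ gives

$$\mathcal V_-(\theta+h)-\mathcal V_-(\theta)\ge g(h)-\mathcal V_\Pi(\theta).\tag{3}$$

Now let $h=\hat\theta-\theta$. Both estimators satisfy

$$\langle y-\hat\theta,h\rangle\ge\lambda\{\mathcal V_-(\hat\theta)-\mathcal V_-(\theta)\}.\tag{4}$$

In the penalized case, this holds because $y-\hat\theta$ is a subgradient of $\lambda\mathcal V_-$ at $\hat\theta$. In the constrained case, $\hat\theta$ is the projection of $y$ onto a convex set containing $\theta$. The left side is then nonnegative, while the right side is nonpositive.

By (3), (4) and the positive homogeneity of $g$,

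$$\begin{aligned}\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2&=2\langle\xi,h\rangle-2\langle y-\hat\theta,h\rangle-\|h\|^2\\&\le2\lambda\mathcal V_\Pi(\theta)+2Z\|h\|-\|h\|^2.\end{aligned}$$

Since $2Z\|h\|-\|h\|^2\le Z^2$, this proves (2).

**Step 2: Reducing $Z$ to intervals.** Fix a piece $A_j$. Call an interval $I\subseteq A_j$ *inner* if it contains neither $a_j$ nor $b_j$. For $i\in A_j$, define

$$R_i=\max_{I:\ i\in I\subseteq A_j}\frac{\big(|\xi(I)|-\lambda1\{I\text{ is inner}\}\big)_+}{|I|},\qquad d_i=\frac{\lambda|w_j-w_{j+1}|}{|A_j|},$$

where $I$ ranges over intervals. We claim that for every $h\in\mathbb R^{A_j}$,

$$\sum_{i\in A_j}\xi_ih_i-\lambda g_j(h)\le\sum_{i\in A_j}(R_i+d_i)|h_i|.\tag{5}$$

First let $h=\pm1_I$. The values of $g_j$ are as follows.

| Endpoints of $A_j$ in $I$ | $g_j(1_I)$ | $g_j(-1_I)$ |
|---|---|---|
| neither | $1$ | $1$ |
| $a_j$ only | $1-w_j$ | $w_j$ |
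| $b_j$ only | $w_{j+1}$ | $1-w_{j+1}$ |
| both, so $I=A_j$ | $w_{j+1}-w_j$ | $w_j-w_{j+1}$ |

In every row, $\lambda g_j(\pm1_I)\ge\lambda1\{I\text{ is inner}\}-\sum_{i\in I}d_i$. By the definition of $R_i$, also $|\xi(I)|-\lambda1\{I\text{ is inner}\}\le\sum_{i\in I}R_i$. These two inequalities give (5) for $h=\pm1_I$.

Next let $h$ take values in $\{-1,0,1\}$. It is the sum of the vectors $1_I$ over its maximal runs of $1$ and the vectors $-1_I$ over its maximal runs of $-1$. Both sides of (5) add over these runs. For $\mathcal V_-$, this is because a step from $1$ to $0$ or from $0$ to $-1$ is charged to one run, and a step from $1$ to $-1$ is charged once to each of two runs.

For general $h$ and $t>0$, put $h_i^t=1\{h_i>t\}-1\{h_i<-t\}$. Then

$$h_i=\int_0^\infty h_i^t\,dt,\qquad|h_i|=\int_0^\infty|h_i^t|\,dt,\qquad(h_i-h_{i+1})_+=\int_0^\infty(h_i^t-h_{i+1}^t)_+\,dt.$$

The last identity holds because $h_i^t$ is a nondecreasing function of $h_i$. Integrating (5) for $h^t$ over $t$ proves (5) for $h$.

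Sum (5) over $j$ and apply the Cauchy–Schwarz inequality. Since $\|d\|^2=\lambda^2\Gamma$, we obtain

$$Z^2\le\|R+d\|^2\le2\|R\|^2+2\lambda^2\Gamma.\tag{6}$$

**Step 3: Bounding the weights.** Relabel a piece as $\{1,\dots,L\}$, and fix $i$ in it and $t>0$. If $R_i>t$, then some interval $I=\{a,\dots,b\}$ containing $i$ satisfies

$$\xi(I)>t|I|+\lambda1\{I\text{ is inner}\},$$

or the same holds for $-\xi$. For $\xi$, there are three cases, and Lemma C.1 bounds the probability of each.

- If $a=1$, then $\xi_1+\dots+\xi_b>tb\ge tb/2+ti/2$. The probability that such a $b$ exists is at most $e^{-it^2/(2\sigma^2)}$.
- If $b=L$, the same argument from the right end gives $e^{-(L+1-i)t^2/(2\sigma^2)}$.
- If $I$ is inner, then $\xi(J)>t|J|+\lambda/2$ for $J=\{i,\dots,b\}$ or for $J=\{a,\dots,i-1\}$. Apply the lemma to the sums running rightward from $i$ and leftward from $i-1$. The total probability is at most $2e^{-\lambda t/\sigma^2}$.

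The same bounds hold for $-\xi$. Therefore

$$\begin{aligned}\mathbb ER_i^2&\le\int_0^\infty2t\Big(2e^{-it^2/(2\sigma^2)}+2e^{-(L+1-i)t^2/(2\sigma^2)}+4e^{-\lambda t/\sigma^2}\Big)dt\\&=\frac{4\sigma^2}i+\frac{4\sigma^2}{L+1-i}+\frac{8\sigma^4}{\lambda^2}.\end{aligned}$$

Now sum over all coordinates. We have $\sum_{i\le L}1/i\le\log(eL)$ and, by concavity, $\sum_j\log(e|A_j|)\le k\log(en/k)$. Hence

$$\mathbb E\|R\|^2\le8\sigma^2k\log\frac{en}k+\frac{8n\sigma^4}{\lambda^2},$$

and (6) gives $\mathbb EZ^2\le B(\lambda)$.

Finally, $Z$ is a supremum of $1$-Lipschitz functions of $\xi$, so it is $1$-Lipschitz. By Lemma C.2, $Z\le\sqrt{B(\lambda)}+\sigma\sqrt{2\log\eta^{-1}}$ with probability at least $1-\eta$. Squaring gives the last assertion. ∎

### B.2 Proofs of Theorems 4.1 and 4.3

Let $\Pi$ consist of the maximal constant pieces of $\theta$, so that $\mathcal V_\Pi(\theta)=0$. For $\lambda\ge\lambda^*$,

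$$\frac{n\sigma^4}{\lambda^2}\le\sigma^2k\log\frac{en}k,\qquad 2\lambda^2\le6(\lambda^*)^2+3(\lambda-\lambda^*)^2.$$

The second inequality is a rearrangement of $(\lambda-3\lambda^*)^2\ge0$. Since $\Gamma\le M$ and $(\lambda^*)^2\le\sigma^2n/k$, it follows that

$$B(\lambda)\le n\Delta(\theta)+3(\lambda-\lambda^*)^2M(\theta).$$

Proposition B.1 now gives Theorem 4.3. With $\lambda=\lambda^*$, it also gives both bounds of Theorem 4.1 for each fixed $\theta$ with $\mathcal V_-(\theta)=V$.

These bounds are deterministic numbers, and $\tilde\theta_V$ does not depend on $\theta$ or $\lambda$. We may therefore pass to the infimum. For the probability statement, take a sequence of bounds decreasing to the infimum. The corresponding events are nested, so their intersection has probability at least $1-\eta$.

Taking the infimum over $\lambda>0$ as well proves Remark 4.2, because $\inf_\lambda\{16n\sigma^4/\lambda^2+2\lambda^2\Gamma\}\le12\sigma^2\sqrt{n\Gamma}$. ∎

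### B.3 Proof of Corollary 4.5

Apply Proposition B.1 with $\theta=\theta^*$ and $\Pi=(A_1,\dots,A_m)$. Then $\mathcal V_\Pi(\theta^*)\le U$ and $\Gamma\le m^2/(cn)$. For the stated $\lambda$,

$$\lambda U\le n^{1/3}(\sigma^2U)^{2/3},\qquad\frac{n\sigma^4}{\lambda^2}\le n^{1/3}(\sigma^2U)^{2/3}+\sigma^2m,\qquad\lambda^2\Gamma\le\frac{\sigma^2m}c.$$

Substitute these into $2\lambda U+B(\lambda)$, use $\log(en/m)\ge1$, and divide by $n$. ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1 (line crossing).** Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent variables $\xi_i$ with $\mathbb Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all real $u$. For $s,x>0$,

$$\Pr\{S_r\ge sr+x\text{ for some }r\}\le e^{-2sx/\sigma^2}.$$

*Proof.* The process $\exp\{2s(S_r-sr)/\sigma^2\}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality of Ville (1939), such a process reaches a level $z>0$ with probability at most $1/z$. Take $z=e^{2sx/\sigma^2}$. ∎

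**Lemma C.2 (Gaussian concentration; Boucheron, Lugosi and Massart, 2013, Theorem 5.6).** Let $F:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz and $\xi\sim N(0,\sigma^2I_n)$. For every $t>0$,

$$\Pr\{F(\xi)\ge\mathbb EF(\xi)+t\}\le e^{-t^2/(2\sigma^2)}.$$

## References

Bach, F. (2013). Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, J.-F. and Xu, W. (2013). Guarantees of total variation minimization for signal recovery. arXiv:1301.6791.

Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a pointwise formula. arXiv:2410.03041.

Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

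Chatterjee, S. and Goswami, S. (2019). New risk bounds for 2D total variation denoising. arXiv:1902.01215.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Minami, K. (2020). Estimating piecewise monotone signals. *Electron. J. Statist.* 14, 1508–1576. Numbering follows arXiv:1905.01840, version dated 7 March 2020.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

Tibshirani, R. J., Hoefling, H. and Tibshirani, R. (2011). Nearly-isotonic regression. *Technometrics* 53.

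Ville, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

Zhang, T. and Chatterjee, S. (2023). Element-wise estimation error of generalized fused lasso. *Bernoulli* 29. Numbering follows arXiv:2203.04369.
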